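# Shared Poll Directions and Graph Domination in Mixed Variable Mesh Adaptive Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of mixed variable mesh adaptive direct search (MV-MADS) assumes that the refining directions at a limit point are dense. We ask how many poll directions are needed to dispense with this assumption when all categories share them. We consider runs with no search step that poll nondegenerate frames completely and examine the discrete neighbors at every iteration. Let $\gamma^*$ be the largest domination number of a connected induced subgraph of the neighbor graph. For Lipschitz problems with nonempty hypertangent cones, $\gamma^*$ jointly dense directions yield a Clarke stationary limit point whenever the continuous variables converge, up to the linear maps that relate the categories. If the mesh and directions change only after unsuccessful iterations, this number is optimal. Fewer noncoordinate directions fail, however they are chosen, on a planar problem that is smooth and convex in each category. Under the same update rule, one dense sequence of planar LTMADS or OrthoMADS bases suffices exactly when the graph has no induced path or cycle on four vertices. Two binary variables thus give a counterexample. With nine binary variables, and with neighbors polled first and not rounded to the current mesh, LTMADS also fails under its usual coarsening rule, with probability arbitrarily close to one.

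**Keywords** mesh adaptive direct search, mixed variables, lower bounds, domination number, convergence analysis

## 1 Introduction

In this paper, we study whether the density hypothesis in the MV-MADS theory of Abramson, Audet, Chrissis and Walston [1] can be replaced by a condition on the poll directions. Their Theorems 10 and 11 give Clarke stationarity at a limit point whose own refining directions are dense. For continuous problems, LTMADS [6] and OrthoMADS [2] provide this density whenever the iterates converge (almost surely, for LTMADS). One might expect the same for mixed variable problems whenever the continuous variables converge. We show that this depends on the graph of discrete neighbors.

Let $G$ be a finite graph whose vertices are the categories, and let $X\subseteq\mathbb R^n$ be closed. For each category $j$, let $R_j$ be an integer matrix with determinant $\pm1$, and write $[u,j]$ for the point $(x^c,x^d)=(R_ju,j)$. We consider the *$G$-problem*

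$$\min_{x\in\Omega}f(x),\qquad \Omega=\{[u,j]:u\in X,\ j\in G\},\qquad \mathcal N([u,i])=\{[u,j]:j\in\Gamma(i)\},\tag{1}$$

where $\Gamma(i)$ consists of $i$ and the vertices adjacent to it. Infeasible points receive the value $\infty$. The neighbors are *plain* if every $R_j$ is the identity. The standard integer neighborhood of [1, Section 2] is plain, and its graph is a grid.

A set of vertices *dominates* a graph $H$ if every vertex of $H$ is in the set or adjacent to it. Let $\gamma(H)$ be the least size of such a set, and put

$$\gamma^*(G)=\max\{\gamma(H):H\text{ is a connected induced subgraph of }G\}.$$

This equals $1$ for a complete graph and $\lceil q/3\rceil$ for one integer variable with $q$ values. It is at least $2^q/(q+1)$ for $q$ binary variables.

Domination enters because the iterates may switch forever among categories that tie in the limit, each with its own narrow cone of descent. A direction helps only while it is a descent direction for the current category or, through the EXTENDED POLL, for an adjacent one. The categories helped by a frame must therefore dominate those among which the iterates move.

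For the algorithm of Section 2, Theorem 9 shows that $\gamma^*(G)$ jointly dense directions suffice when $u$ converges along the run. Theorem 10 gives the matching lower bound when successful iterations retain the mesh and the directions. Theorem 11 treats plain neighbors under the same rule, and Theorem 13 treats LTMADS with coarsening and unrounded neighbors polled first.

The closest tightness results are the examples of Audet [3] for pattern search with finitely many directions. Counterexamples for discontinuous functions appear in [4], and Huang and Zhang [10] prove nonconvergence when too few random directions are polled. These works concern continuous variables, whereas our examples depend on changes of category and allow dense directions. Theorem 9 combines the analysis of [6] with an idea from the stronger version of the algorithm of Audet and Dennis [5]: a complete extended poll tests neighbors that tie with the incumbent. The recent methods [7, 9] draw new directions at every iteration, and our lower bounds do not apply to them.

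Section 2 specifies the algorithm, Section 3 contains the constructions and results, and Section 4 discusses their scope.

*Notation.* The norm $\|\cdot\|$ is the maximum norm, and $\operatorname{dist}_H$ is the distance in a graph $H$. Iterates are written $x_k=[u_k,j_k]$. Stationarity always means Clarke stationarity with respect to the continuous variables.

## 2 MV-MADS with Shared Directions

Iteration $k$ has a mesh index $\ell_k\in\mathbb N$, a mesh size $\delta4^{-\ell_k}$ and a poll size $\Delta_k=\delta2^{-\ell_k}$. It uses one finite set of *steps* $E_k\subset\delta4^{-\ell_k}\mathbb Z^n$. The frame about any center $y$ is $\{(y^c+d,y^d):d\in E_k\}$. We require the frames to be nondegenerate: for a fixed $\kappa\in(0,1]$,

$$\kappa\Delta_k\le\|d\|\le\Delta_k\quad(d\in E_k),\qquad \min_{d\in E_k}g^Td\le-\kappa\Delta_k\|g\|\quad(g\in\mathbb R^n).\tag{2}$$

The algorithm is given in Figure 1. Ties are broken arbitrarily, and a *run* is an execution in which every extended poll terminates.

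> 0. INITIALIZATION: Choose $\delta>0$, $\xi>0$ and $x_0\in\Omega$ with $x_0^c\in\delta\mathbb Z^n$. Set $\ell_0=0$.
> 1. POLL step, in one of two versions. *Complete:* accept a best point among $\mathcal N(x_k)$ and the frame about $x_k$, if it improves on $x_k$. *Neighbors first:* accept a best point of $\mathcal N(x_k)$ if it improves; otherwise accept a best frame point if it improves.
> 2. EXTENDED POLL step, if no point was accepted: from each $y\in\mathcal N(x_k)\setminus\{x_k\}$ with $f(y)<f(x_k)+\xi_k$, where $\xi_k\ge\xi$, move repeatedly to a best frame point while it improves on its center. Accept the first point so reached that improves on $x_k$.
> 3. PARAMETER UPDATE: If a point was accepted, call it $x_{k+1}$ and take $\ell_{k+1}=\ell_k$ or $\max\{\ell_k-1,0\}$. Otherwise set $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k+1$. Return to Step 1.

**Fig. 1** MV-MADS with shared directions and no SEARCH step

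All trial points lie on the finest lattice $\delta4^{-\ell}\mathbb Z^n$ used so far. Without coarsening, the neighbors therefore lie on the current mesh, as [1] requires.

**Definition 1** *A run* settles *if $u_k$ converges. It is* steady *if $\ell_k$ and $E_k$ are retained after every successful iteration.*

A steady run uses one set $E(\ell)$ for each mesh index. Apart from (2), this set may be chosen in any way, even with full knowledge of $f$.

**Definition 2** *A run is $r$-*dense *if, for all unit vectors $v_1,\dots,v_r$ and all $\rho>0$, some unsuccessful iteration $k$ has $\Delta_k<\rho$ and steps $d^1,\dots,d^r\in E_k$ with $\|d^i/\|d^i\|-v_i\|<\rho$ for each $i$.*

For example, take a sequence of $r$-tuples of unit vectors whose tails are all dense. Let $E(\ell)$ consist of the $2n$ coordinate steps and the $\ell$-th tuple, all scaled to the poll size and rounded to the mesh. A bounded steady run spends finitely many iterations on each mesh, so it is then $r$-dense.

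**Definition 3** *For $n=2$ and poll size $\Delta$, a set of steps is* elementary *if it is either*

- *an orthogonal basis $\{\pm(d_1,d_2),\pm(-d_2,d_1)\}$, as in OrthoMADS; or*
- *a maximal LTMADS basis $\{\pm b,\pm\Delta e\}$, where $(b,e)=(\Delta(\pm1,\tau),e_2)$ or $(\Delta(\tau,\pm1),e_1)$, with $|\tau|<1$.*

*A set has* width at most $r$ *if it lies in the union of $r$ elementary sets and the coordinate axes.*

In particular, a set with at most $r$ noncoordinate steps has width at most $r$.

## 3 Convergence and Nonconvergence Results

We first recall the facts needed from nonsmooth analysis, and then construct the problems used in the lower bounds.

### 3.1 Preliminaries

All $G$-problems are assumed to satisfy the following conditions.

- A1. Each $f(\cdot,j)$ is locally Lipschitz on $\mathbb R^n$.
- A2. The hypertangent cone is nonempty at every point of $\Omega$.

A vector $v$ is hypertangent at $x$ if $(z+tv',x^d)\in\Omega$ for all feasible $(z,x^d)$ near $x$, all $v'$ near $v$ and all small $t>0$. The derivative $f^\circ(x;v)$ is the upper limit of $(f(z+tv,x^d)-f(z,x^d))/t$ over feasible pairs, as $z\to x^c$ and $t\downarrow0$. A point is stationary if $f^\circ(x;\cdot)\ge0$ on the Clarke tangent cone.

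Under A1 and A2, that cone is the closure of the hypertangent cone [11], and the values of $f^\circ(x;\cdot)$ on it are limits of its values at hypertangent vectors [6]. Thus $x$ is nonstationary exactly when $f^\circ(x;v)<0$ for some hypertangent $v$.

### 3.2 Construction of Two Problems

Let $H$ be a connected induced subgraph of $G$ with vertices $1,\dots,N$. Put $K=4N+1$, and fix a rational $\varepsilon$ with $0<\varepsilon\le\kappa/(4K)$. For a point with $x^c=(z_1,z_2)$ and category $j\in H$, we use the coordinates

$$s=z_1,\qquad w=z_2-4jz_1.$$

Fix a convex $C^\infty$ function $\phi$ that vanishes on $(-\infty,-1]$ and satisfies $\phi'(0)=1/4$, $\phi'\le1/2$, and $\phi''>0$ on $[0,2]$. Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that is positive exactly on $(-1/2,1/2)$ and equals $1$ on $[-1/4,1/4]$.

For $t\ge1$, *stage* $t$ is the interval $I_t=[\sqrt2/(t+1),\sqrt2/t]$, with length $\lambda_t$ and midpoint $m_t$. Put $\theta_t(s)=(s-m_t)/\lambda_t$. The *core* of the stage is the region $|\theta_t|\le1/4$. Each stage has a *target* $i_t\in H$, to be chosen later. For a small rational $p>0$, define

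$$p_t=p\,2^{-\lceil\log_2t\rceil^2},\qquad \phi_j(s)=\varepsilon\phi(s)+\sum_{t\ge1}10p_t\operatorname{dist}_H(j,i_t)\,\psi(\theta_t(s)).$$

Both problems have $f=\phi_j(s)+W(s,w)$ in category $j\in H$, with the following data.

- **P1:** $X=\{(s,w):w\ge0\}$, $\ R_j(s,w)=(s,w+4js)$, and $W=w$.
- **P2:** $X=\mathbb R^2$, $\ R_j=I$, and $W=\sum_{t\ge1}\psi(4\theta_t(s))\operatorname{dist}(w,p_t\mathbb Z)$.

For $j\notin H$, take $R_j=I$ and $f\equiv1$. Such categories are never accepted, and we ignore them. A change of category preserves $s$ in both problems, and preserves $w$ in P1. The initial point has $(s,w)=(1,0)$ and category $i_1$; it lies in the core of $I_1$. We always take $1/\delta\in\mathbb N$.

Since $p_t$ decays faster than any power of $t$, the series in $\phi_j$ converges in every $C^m$ norm and has norm $O(p)$. Choose $p$, independently of the targets, so small that each $\phi_j$ is convex, nondecreasing and $\varepsilon$-Lipschitz, and

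$$\phi_j'\ge\frac\varepsilon8\ \text{ on }[0,\infty),\qquad \Big|\frac{\partial W}{\partial s}\Big|\le\frac\varepsilon{16},\qquad 2000Np_t\le\varepsilon\lambda_t.\tag{3}$$

The function $W$ is $1$-Lipschitz in $w$, and A1 and A2 hold. *No point with $s\ge0$ is stationary.* Indeed, the direction with $(s,w)$-components $(-1,\varepsilon/32)$ is hypertangent, and by (3) the derivative along it is at most $-\varepsilon/32$.

On a fixed lattice $\delta4^{-\ell}\mathbb Z^2$, the function $f$ takes finitely many values in any bounded interval. For P2, this uses the rationality of $p_t$. Hence every extended poll terminates, and $\sup_k\ell_k=\infty$.

In category $j$, a vector $d$ changes $w$ by $d_w=d_2-4jd_1$. Every step satisfies $|d_w|\le K\Delta_k$. A nonzero vector $d$ *serves* $j$ if $|d_w|\le|d_1|$. A step that does not serve $j$ has $\|d\|\le K|d_w|$, and so

$$|d_w|>|d_1|,\qquad |d_w|\ge\kappa\Delta_k/K\ge4\varepsilon\Delta_k.\tag{4}$$

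In P1, a set $E$ *opens* $j$ if one of its elements serves $j$. In P2, it opens $j$ if some sum $d+d'$ serves $j$, where $d,d'\in E$ may be equal. In either problem, $E$ is *closed to* $i$ if it opens no vertex of $\Gamma(i)\cap H$. If fewer than $\gamma(H)$ categories are opened, then $E$ is closed to some vertex.

**Lemma 4** *A vector serves at most one category, and a coordinate vector serves none. In either problem, an elementary set opens at most one category. An LTMADS basis with $b=\Delta(\pm1,\tau)$ opens none.*

**Proof.** A vector serves $j$ exactly when its slope lies in $[4j-1,4j+1]$, and these intervals are disjoint subsets of $[3,\infty)$. The sums of two vectors of an orthogonal basis lie on four lines $45^\circ$ apart, at most one of which has such a slope.

For an LTMADS basis, the sums are multiples of $e$, $b$ or $b\pm\Delta e$. If $b=\Delta(\pm1,\tau)$, the last three vectors have slopes in $(-2,2)$. Otherwise their reciprocal slopes differ by at least $1$, so at most one lies in $(0,1/3]$. ■

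An iteration is *$t$-fine* if $4K\Delta_k\le p_t$. It is then also $t'$-fine for $t'\le t$. The points *visited* at iteration $k$ are $x_k$, its neighbors, the extended poll centers and $x_{k+1}$. An iterate is *at rest* if no neighbor improves on it. The next result locates visited points by their values.

**Lemma 5**

1. *In P1, every point visited at iteration $k$ has $w\le2K\Delta_k$.*
2. *Let $y$ be visited at a $t$-fine iteration, and let $\bar s$ lie in the core of $I_t$. If $f(y)\le\varepsilon\phi(\bar s)+20Np_t$, then $s(y)\le\bar s+\lambda_t/16$. If $f(y)\ge\varepsilon\phi(\bar s)-20Np_t$, then $s(y)\ge\bar s-\lambda_t/16$.*
3. *At a $t$-fine iteration, a feasible step changes $f$ by at most $p_t/2$. Suppose also that $x_k$ lies in the core of $I_t$. If $j_k\ne i_t$, the iteration accepts a neighbor one edge closer to $i_t$, which lowers $f$ by between $9p_t$ and $11p_t$. If $j_k=i_t$, every other neighbor is worse by between $9p_t$ and $11p_t$.*

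**Proof.** 1. By (2), some step has $d_w\le-\kappa\Delta_k$. At a center with $w\ge K\Delta_k$, this step is feasible and lowers $f$ by at least $(\kappa-\varepsilon)\Delta_k>\varepsilon\Delta_k$. The best step is then improving and lowers $w$. From a center with $w<K\Delta_k$, every step leads to $w\le2K\Delta_k$. Finally, the mesh can be refined only when $w(x_k)<K\Delta_k=2K\Delta_{k+1}$. The claim follows by induction.

2. The first implication follows from $f\ge\varepsilon\phi(s)$, the bound $\phi'\ge1/4$ on $[0,\infty)$, and (3). For the second, suppose that $s(y)<\bar s-\lambda_t/16$. Then $W\le p_t/2$ at $y$ in both problems. Since $\phi_j$ is nondecreasing,
$$f(y)\le\varepsilon\phi(\bar s)-\varepsilon\lambda_t/64+10Np_t<\varepsilon\phi(\bar s)-20Np_t.$$

3. A step changes $f$ by at most $(K+2\varepsilon)\Delta_k\le p_t/2$. In the core, passing from category $i$ to an adjacent category $j$ changes $f$ by $10p_t(\operatorname{dist}_H(j,i_t)-\operatorname{dist}_H(i,i_t))$, up to an error of at most $p_t/2$. The conclusions follow for both versions of the POLL step. ■

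Little progress is possible in a category that is not opened.

**Lemma 6** *Let $y^0,\dots,y^q$ be points of category $j$ with $|\theta_t|\le1/16$ and strictly decreasing values, visited at $t$-fine iterations. Suppose that consecutive points differ by steps of $t$-fine iterations whose sets do not open $j$. In P2, suppose also that these iterations have the same set and poll size. Then $f(y^0)-f(y^q)\le2p_t$.*

**Proof.** In this region, $W$ depends only on $w$ and is piecewise affine with slopes $\pm1$. Put $\Phi=f-2W=\phi_j-W$. Call two points *aligned* if $W$ is affine between their $w$-coordinates.

Suppose that two of the points are aligned and that their difference $v$ does not serve $j$. From the earlier to the later point, $W$ changes by $\pm|v_w|$, while $\phi_j$ changes by at most $\varepsilon|v_w|$. Since $f$ decreases, $W$ decreases, and $\Phi$ increases by at least $|v_w|/2$. In P1 all points are aligned, so $\Phi(y^q)\ge\Phi(y^0)$.

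In P2, let $\Delta$ be the poll size. An improving step lowers $\Phi=2\phi_j-f$ by at most $2\varepsilon\Delta$. By (4), a step between aligned points raises $\Phi$ by at least $2\varepsilon\Delta$. The $w$-coordinates of three consecutive points span an interval of length at most $2K\Delta\le p_t/2$. Its interior contains at most one breakpoint of $W$, so two of the three points are aligned.

If the first two are aligned, $\Phi$ increases over the first step. If the first and third are aligned, it increases over the two steps together, since their sum is nonzero and does not serve $j$. If the last two are aligned, the second step compensates for any loss in the first. The sequence thus splits into blocks of one or two steps over which $\Phi$ does not decrease, with at most one step left over. Hence $\Phi(y^q)\ge\Phi(y^0)-2\varepsilon\Delta\ge\Phi(y^0)-p_t$.

In both problems, $W(y^0)\le p_t/2$ and $W(y^q)\ge0$, which gives the result. ■

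Put $F_t=\varepsilon\phi(m_t)$. These values decrease to $F_\infty=\varepsilon\phi(0)$, and $F_2<f(x_0)<F_1$. The next lemma says that a stage cannot be crossed with sets that are closed to its target.

**Lemma 7** *Let iterations $a,\dots,b-1$ be $t$-fine, with $f(x_a)>F_t$. Suppose that $E_k$ is closed to $i_t$ whenever $a\le k<b$, $x_k$ is at rest and $f(x_k)\le F_t$. In P2, suppose also that these iterations all have the same set and poll size. Then $f(x_b)>F_{t+1}$.*

**Proof.** We may assume that $f(x_k)>F_t\ge f(x_{k+1})$ for some $k\in[a,b)$. We use Lemma 5.2 with $\bar s=m_t$, and call the region $|\theta_t|\le1/16$ the *strip*.

If $x_{k+1}$ is a frame point, its center has value at least $f(x_k)$, so $f(x_{k+1})\ge F_t-p_t$. If it is a neighbor of $x_k$, their common $s$-coordinate lies in the strip, and Lemma 5.3 gives $f(x_{k+1})\ge F_t-11p_t$. In both cases, $x_{k+1}$ lies in the strip. Unless index $b$ is reached first, at most $N-1$ changes of category then lead to category $i_t$. The value remains at least $F_t-11Np_t$.

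We claim that all further iterates up to $x_b$ have category $i_t$ and value at least $F_t-11Np_t-2p_t$. Such an iterate lies in the strip and is at rest, so its set is closed to $i_t$.

An extended poll from this iterate starts between $9p_t$ and $11p_t$ above the incumbent, and stops no lower than $p_t$ below it. It therefore stays in the strip. By Lemma 6, it gains at most $2p_t$ and is unsuccessful.

An accepted frame point also lies in the strip, by Lemmas 5.2 and 5.3. Lemma 6, applied to the distinct iterates since the arrival in category $i_t$, preserves the claimed bound. The claim follows by induction, and $F_t-F_{t+1}\ge\varepsilon\lambda_t/8>13Np_t$ completes the proof. ■

**Lemma 8** *If a run on P1 has $\Delta_k\to0$ and $f(x_k)>F_\infty$ for all $k$, then it settles and has no stationary limit point.*

**Proof.** Lemma 5.1 gives $w(x_k)\to0$. Let $f^*=\lim f(x_k)\ge F_\infty$. Along any category $j$ that occurs infinitely often, $s(x_k)$ tends to the unique solution $s^j\in[0,1]$ of $\phi_j(s)=f^*$.

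The functions $\phi_j$ agree at $0$ and at the endpoints of the stages. If some $s^j$ is one of these points, then all the $s^j$ coincide. Otherwise they all lie in the interior of one stage $I_t$. A recurring category $j\ne i_t$ would then give infinitely many improvements bounded away from zero, which is impossible. In both cases, $u_k$ converges to a point with $s\ge0$. ■

### 3.3 Main Results

The first theorem is the upper bound. It holds in every dimension, with or without coarsening.

**Theorem 9** *If a run on a $G$-problem settles and is $r$-dense for some $r\ge\gamma^*(G)$, then it has a stationary limit point.*

**Proof.** Let $u_k\to\hat u$, and let $S$ be the set of categories that occur infinitely often. The limit points are $[\hat u,j]$ for $j\in S$, and all have the value $\lim f(x_k)$. Changes of category follow edges of $G$, so $S$ induces a connected subgraph. This subgraph has a dominating set $J\subseteq S$ with $|J|\le r$.

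Suppose that $[\hat u,j]$ is nonstationary for every $j\in J$, and choose hypertangent unit vectors $v_j$ with negative derivative. By A1 and the definitions, there exist $\rho,c>0$ such that

$$(z+d,j)\in\Omega\quad\text{and}\quad f(z+d,j)\le f(z,j)-c\|d\|\tag{5}$$

whenever $j\in J$, $(z,j)\in\Omega$, and each of $\|z-R_j\hat u\|$, $\|d\|$ and $\|d/\|d\|-v_j\|$ is less than $\rho$.

By $r$-density, arbitrarily late unsuccessful iterations contain such a step for every $j\in J$. Take one so late that $j_k\in S$ and, for all $j\in J$,

$$\|R_j(u_k-\hat u)\|<\rho/2,\qquad f([u_k,j])-f(x_k)<\min\{\xi,\ c\kappa\rho/2\}.$$

If $j_k\in J$, then (5) makes the POLL step successful. Otherwise $j_k$ is adjacent to some $j\in J$, and an extended poll starts at $[u_k,j]$. Within distance $\rho$ of $R_j\hat u$, this poll always has an improving step, and each move gains at least $c\kappa\Delta_k$. Leaving that ball takes at least $\rho/(2\Delta_k)$ moves, so the poll reaches a value below $f(x_k)$. Both cases contradict the choice of an unsuccessful iteration. ■

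The next result shows that $\gamma^*(G)$ cannot be lowered for any graph.

**Theorem 10** *Let $r<\gamma^*(G)$ and fix $\kappa$. There are a $G$-problem with $n=2$ and an initial point with the following properties.*

1. *In each category, the feasible set is a half-plane and $f$ is convex and $C^\infty$.*
2. *For every sufficiently small $\delta$ with $1/\delta\in\mathbb N$, every steady run whose sets have width at most $r$ settles and has no stationary limit point.*

**Proof.** Take P1 with $\gamma(H)=\gamma^*(G)$ and targets $i_t\equiv t\pmod N$. Put $T(\ell)=N(\ell+1)+2$. Since $\log(1/p_t)=O(1+\log^2t)$, for small $\delta$ every iteration with mesh index $\ell$ is $T(\ell)$-fine. We show by induction on $\ell$ that

$$f(x_{k+1})>F_{T(\ell)}\quad\text{whenever }\ell_k=\ell.\tag{6}$$

The first iterate with index $\ell$ has value above $F_{N\ell+2}$. By Lemma 4, $E(\ell)$ opens fewer than $\gamma(H)$ categories, so it is closed to some vertex. That vertex is the target of a stage $t$ with $N\ell+2\le t<T(\ell)$. Lemma 7 keeps the value above $F_{t+1}\ge F_{T(\ell)}$ while the index is $\ell$. This proves (6). Since $\ell_k\to\infty$, Lemma 8 applies. ■

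The restriction on $\delta$ is only a choice of units, since rescaling the problem gives $\delta=1$. Together with the example following Definition 2, the two theorems show that *exactly $\gamma^*(G)$ noncoordinate steps per frame are needed* to guarantee a stationary limit point in every steady run that settles.

Plain neighbors also admit a lower bound, with a Lipschitz objective.

**Theorem 11** *Let $\gamma^*(G)\ge2$ and fix $\kappa$. There are an unconstrained Lipschitz $G$-problem with $n=2$ and plain neighbors, and an initial point, for which the following holds when $\delta$ is sufficiently small and $1/\delta\in\mathbb N$. Suppose that each set of a steady run is elementary or has $m$ elements with $m(m+1)/2<\gamma^*(G)$. Then $x_k^c$ converges and no limit point is stationary.*

**Proof.** Take P2, with $H$, the targets and $\delta$ chosen as in the preceding proof. Each set opens fewer than $\gamma(H)$ categories, so (6) holds again. Visited values do not exceed $f(x_0)+11p_1$. By (6) and Lemma 5.2, every visited point therefore lies in a stage $I_t$ for which its iteration is $t$-fine. In particular $s>0$, so it remains only to prove convergence.

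Call a visited point in $I_t$ *low* if $|\theta_t|\le1/6$ and $\operatorname{dist}(w,p_t\mathbb Z)\le K\Delta_k$. We first show that a center that is not low has a step gaining at least $c\Delta_k$, where $c=\kappa\varepsilon/(32K)$.

If $|\theta_t|>1/6$, put $g=\phi_j(s)$. Otherwise put $g=\phi_j(s)+\psi(4\theta_t(s))|w-w^*|$, where $w^*\in p_t\mathbb Z$ is nearest to the $w$-coordinate of the center. Within distance $\Delta_k$ of the center, $g$ is smooth and $g\ge f$. At the center, $g=f$ and $\partial g/\partial s\ge\varepsilon/16$, so the gradient of $g$ with respect to $x^c$ has norm at least $\varepsilon/(16K)$. The second derivatives of $g$ are $O(1/\lambda_t)$, uniformly in $t$ and in small $p$. By (2), some step gains at least $2c\Delta_k-O(\Delta_k^2/\lambda_t)$. Since $\Delta_k\le p_t$, this is at least $c\Delta_k$ if $p$ was chosen small enough.

Next, join all accepted moves into one path. A successful extended poll contributes its initial change of category and all its steps. The only increases of $f$ along the path are these initial changes.

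Each such increase occurs at a low iterate of category $i_t$ and is at most $11p_t$. The extended poll ends within $p_t$ of the incumbent value. By Lemma 5.2 with $\bar s=s(x_k)$, it ends in the core, because $1/6+1/16<1/4$. The next iteration then lowers the incumbent value by at least $9p_t$, by Lemma 5.3. The increases are thus summable, and $f$ has finite total variation along the path.

It follows that the steps from centers that are not low have finite total length. Changes of category do not move $x^c$. Group the remaining steps into maximal consecutive *segments* with constant category and mesh index.

In a segment with poll size $\Delta$, all centers lie in one stage. Their $w$-coordinates are within $K\Delta$ of the same element of $p_t\mathbb Z$, since $3K\Delta<p_t$. Thus $w$ varies by at most $3K\Delta$ along the segment. Because $\partial f/\partial s\ge\varepsilon/16$ and $f$ is $1$-Lipschitz in $w$, the segment has diameter at most $C(D+\Delta)$, where $D$ is its decrease in $f$ and $C$ is a constant.

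The quantities $D$ are summable. Except for the first segment at each mesh index, every segment is immediately preceded, at the same index, by one of two moves: a step gaining at least $c\Delta$, or a change of category in the core, which changes $f$ by at least $9p_t\ge\Delta$. Since $\sum_\ell\delta2^{-\ell}<\infty$, the poll sizes of the segments are also summable. Hence so are the diameters, and $x_k^c$ converges. ■

We can now identify the graphs for which one dense sequence of bases is enough.

**Corollary 12** *Let $n=2$ and $\delta=1$. Fix elementary sets $E(0),E(1),\dots$ that satisfy (2) and whose normalized steps are dense in the unit sphere. The following are equivalent.*

1. *On every $G$-problem, every steady run with these sets that settles has a stationary limit point.*
2. *$G$ has no induced path on four vertices and no induced cycle on four vertices.*

*The equivalence remains true for unconstrained problems with plain neighbors.*

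**Proof.** By a theorem of Wolk [12], the second condition holds exactly when every connected induced subgraph has a vertex adjacent to all its other vertices, that is, when $\gamma^*(G)=1$. A steady run with these sets that settles is $1$-dense. Apply Theorem 9 if $\gamma^*(G)=1$, and Theorem 11, after rescaling, otherwise. ■

The guarantee therefore holds with three or fewer categories. With the standard integer neighborhood, it fails for two binary variables and for one integer variable with four values.

The last theorem concerns the *LTMADS rule* of [6] with maximal bases. One basis $E(\ell)$ is drawn independently for each $\ell$. The two forms in Definition 3 are equally likely, and $2^\ell\tau$ is a uniformly distributed integer in $(-2^\ell,2^\ell)$. The algorithm uses $E_k=E(\ell_k)$, and sets $\ell_{k+1}=\max\{\ell_k-1,0\}$ after every success. Condition (2) holds with $\kappa=1/2$.

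Here we depart from [1] in one respect. Neighbors are evaluated without rounding, so after coarsening they lie on the finest mesh used so far, but possibly not on the current one.

**Theorem 13** *Let $G$ be the hypercube graph of at least nine binary variables, and let $\beta>0$. There are a $G$-problem satisfying part 1 of Theorem 10, an initial point and a $\delta$ with the following property. With probability at least $1-\beta$, the neighbors-first algorithm with the LTMADS rule and unrounded neighbors settles and has no stationary limit point.*

**Proof.** Take P1 with $H$ a nine-dimensional cube. Then $N=512$, $\operatorname{diam}H=9$, $\gamma(H)\ge52$ and $4K^2<2^{25}$. Put $B=35$. As targets, use Champernowne's sequence [8]: concatenate the base-$N$ expansions of $1,2,3,\dots$, with digit $a$ representing vertex $a+1$.

*A schedule of mesh indices.* Call an index $\ell$ closed to $i$ if $\ell<0$ or $E(\ell)$ is closed to $i$. Call $h\ge0$ *safe* if $h-B,\dots,h$ are closed to every vertex. The index $0$ is safe, because $E(0)$ consists of coordinate steps.

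By Lemma 4, each index independently opens nothing with probability at least $1/2$. Thus $L$ consecutive positive indices contain no safe one with probability at most $(1-2^{-B-1})^{\lfloor L/(B+1)\rfloor}$. By a union bound, there is a constant $C$ such that, with probability at least $1-\beta$, every interval $(h,h+C\log(h+2)]$ with $h\in\mathbb N$ contains a safe index. We work on this event.

List the safe indices as $0=h_0<h_1<\cdots$, and put $L_q=h_{q+1}-h_q$. Form a word $\omega_q$ with letters numbered $0,\dots,L_q$, in which letter $a$ is a vertex to which all of
$$h_q+a-B-1,\ \dots,\ h_q+a+1$$
are closed. Such a vertex exists, since these indices open at most $B+3<\gamma(H)$ categories in total.

There are integers $1=n_{-1}<n_0<n_1<\cdots$ such that the expansion of $n_q$ has $\omega_q$ as a proper suffix and $n_q\le n_{q-1}+2N^{L_q+1}$. Set $h(t)=h_q+a$ when $t$ is the position of letter $a$ in this occurrence of $\omega_q$. Set $h(t)=0$ before the first occurrence, and keep $h(t)$ constant between occurrences. Then $h(1)=h(2)=0$, and $h(t+1)-h(t)\in\{0,1\}$. The difference is zero only at safe values, so for every $t$,

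$$h(t)-B,\dots,h(t+1)\ \text{ are closed to both }i_t\text{ and }i_{t+1}.\tag{7}$$

If $h_q\le h(t)<h_{q+1}$, then $t\le n_q^2$ and $n_q\le1+2(h_q+1)N^{1+C\log(h_q+2)}$. Thus $t$ is bounded by a fixed polynomial in $h(t)$. We can therefore choose $\delta$ in advance, depending only on $\beta$ and the problem, so that

$$4K\delta\,2^{B-h(t)}\le p_{t+1}\quad\text{for all }t.\tag{8}$$

*The run follows the schedule.* Say that $Q(h)$ holds at $k$ if $x_k$ is at rest, $w(x_k)\le2K\delta2^{-h}$ and $\ell_k\ge h-B$. By Lemma 5.1, it holds at every resting iterate with $\ell_k\ge h$. Let $k_t$ be the first index at which $x_k$ is at rest and $f(x_k)\le F_t$, or $\infty$ if there is none.

We prove by induction that, if $k_t<\infty$, then $Q(h(t))$ holds at $k_t$ and $f(x_{k_t})>F_{t+1}$. This is true for $k_1=0$.

Suppose that $Q(h)$ holds at some $k\in[k_t,k_{t+1})$, where $h\ge h(t)$ and $h-B,\dots,h$ are closed to $i_t$ and $i_{t+1}$. We claim that $Q(h)$ holds at the next resting iterate.

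We have $F_{t+1}<f(x_k)\le F_t$. By (8) and Lemma 5.2, $s(x_k)\in I_t\cup I_{t+1}$. This number is rational, so it is interior to its stage. Since $x_k$ is at rest, $j_k$ is $i_t$ or $i_{t+1}$.

If iteration $k$ is unsuccessful, the claim is immediate. If it is successful, the next resting iterate is reached after at most nine further changes of category. These preserve $w$, and the mesh index drops by at most ten in all. When $\ell_k\ge h$, Lemma 5.1 now gives the claim. When $\ell_k<h$, the set $E_k$ is closed to $j_k$. By (4), every improving step of the iteration then lowers $w$ by at least $\Delta_k/(2K)$. Thus $w$ decreases, and
$$\Delta_k/(2K)\le w(x_k)\le2K\delta2^{-h}.$$
This gives $\ell_k\ge h-25$, and the claim follows because $B=25+10$.

By (7), the claim applies with $h=h(t)$. Hence all iterations in $[k_t,k_{t+1})$ have $\ell_k\ge h(t)-B$, and they are $(t+1)$-fine by (8). If $k_{t+1}<\infty$, Lemma 7 for stage $t+1$ gives $f(x_{k_{t+1}})>F_{t+2}$; its closedness hypothesis is vacuous on this range.

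To finish the induction, suppose that $k_{t+1}<\infty$ and $h(t+1)=h(t)+1$, so that $t\ge2$. Some resting iterate in $[k_t,k_{t+1})$ must have $\ell_k\ge h(t+1)$. Otherwise (7) and Lemma 7 for stage $t$, applied on $[k_{t-1},k_{t+1})$, would give $f(x_{k_{t+1}})>F_{t+1}$. Property $Q(h(t+1))$ holds at that iterate, and it persists until $k_{t+1}$ by the claim.

*Conclusion.* If every $k_t$ is finite, then $k_t\to\infty$, $f(x_k)>F_\infty$ for all $k$, and $\ell_k\to\infty$. Otherwise $k_t<\infty=k_{t+1}$ for some $t$, and $f(x_k)>F_{t+1}$ for all $k$. The mesh index is unbounded along resting iterates, so for each safe $h\ge h(t)$, property $Q(h)$ eventually holds and then persists. Again $\ell_k\to\infty$. Lemma 8 completes the proof in both cases. ■

**Remark 14** *The results of [1] are not contradicted. Our examples show that the density hypothesis of [1, Theorem 10] can fail at every limit point, even when the limit points are finite in number and the directions of unsuccessful iterations are dense. In Theorems 10 and 11 above, all visited points have $s>0$, so the limits of extended poll endpoints in $H$ are nonstationary as well.*

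## 4 Concluding Remarks

For steady runs that settle, the number of shared noncoordinate directions needed by the algorithm of Figure 1 is exactly $\gamma^*(G)$. This number is exponential in the number of binary variables, even with two continuous variables. For plain neighbors, the lower bound of Theorem 11 is also exponential, but we have not determined the exact count in that case.

The lower bounds do not cover a SEARCH step, or a poll that accepts a frame point without examining the neighbors. They also point to a simple remedy. Give each category its own dense sequence of directions, and advance it only when an iteration is unsuccessful with the incumbent in that category. If the run settles and $\Delta_k\to0$, some category has infinitely many such iterations, and (5) shows that its limit point is stationary, whatever the graph.
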